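# Finite convergence of iterated cubic bounds for nonconvex quadratically constrained quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zamani proposed a hierarchy of semidefinite bounds in which the quadratic inequalities certified at one level become Lagrange multipliers at the next, so that no identity has degree above three. He asked whether it converges in finitely many steps, and in how many. We give a necessary and sufficient condition, free of constraint qualifications, for the hierarchy to certify optimality with quadratic growth. In its original form it fails to terminate on an open set of problems. With one slack variable per quadratic constraint it terminates on almost every problem, and it certifies quadratic growth whenever any level of the Schmüdgen hierarchy does. Under strict complementarity, $O(n^2\kappa\log(2n\kappa))$ steps suffice, where $\kappa$ is a normalized penalty parameter of the augmented Lagrangian. The dependence on $\kappa$ is optimal up to the logarithm. Degree three cannot be lowered, and for problems with $r$ nondegenerate minimizers the required degree is of order $r$.

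**Keywords:** Quadratically constrained quadratic programming; Semidefinite relaxation; Lift-and-project; Finite convergence

## 1. Introduction

We study the problem

$$
\begin{array}{ll}
\min & q(x)=x^TQ_0x+2c_0^Tx\\
\text{s.t.} & f_j(x)=b_j-x^TQ_jx-2c_j^Tx\ge 0,\quad j=1,\dots,m,\\
& Ax=d,\quad x\in B=[0,1]^n,
\end{array}\tag{QCQP}
$$

where the $Q_j$ are arbitrary symmetric matrices. Its feasible set $F$ is assumed nonempty, and $q^*$ is its optimal value. Let $\mathcal X=\{x\in B:Ax=d\}$, and let $\mathcal G$ consist of the $2n$ *bound functions* $x_i$ and $1-x_i$.

One way to strengthen a semidefinite relaxation is to raise its degree, as in Lasserre's hierarchy [11]. Building on work of Scheiderer [18] and Marshall [14], Nie [15] showed that this gives finite convergence for generic problems. The degree needed depends on the conditioning. Huang [8] recently bounded it explicitly, by a quantity exponential in the inverse conditioning parameters.

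Another way is to fix the degree and iterate. For binary programs, the operators of Lovász and Schrijver [13] and of Balas, Ceria and Cornuéjols [1] terminate after $n$ steps. For continuous problems, the successive relaxations of Kojima and Tunçel converge in the limit [9], and terminate for complementarity problems [10]. Ghaddar, Vera and Anjos [5] generate polynomial cuts of fixed degree and prove convergence in some binary cases. To our knowledge, no scheme of fixed degree was known to terminate on generic continuous problems.

Zamani [19, Section 3] proposed the following scheme. Let $K_0$ be the cone of convex quadratics that are nonnegative on $\mathcal X$. Let $K_{k+1}$ consist of the quadratics that can be written as

$$
\sigma+\psi+\sum_{j}\alpha_jf_j+\sum_{g\in\mathcal G}g\beta_g+\omega^T(Ax-d).\tag{1}
$$

Here $\sigma$ is a quadratic that is nonnegative on $\mathbb R^n$, $\psi$ is a cubic with nonnegative coefficients, the $\alpha_j$ are affine and nonnegative on $\mathcal X$, $\beta_g\in K_k$, and $\omega$ is a vector of quadratics. The bound

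$$\ell_k=\sup\{\ell:q-\ell\in K_k\}$$

is a semidefinite program with blocks of order $n+1$, and $\ell_1$ is Zamani's cubic bound. Put $K=K_\infty=\bigcup_kK_k$. We say that the hierarchy *terminates* if $q-q^*\in K$. Zamani singled out termination, and the order of $k$ that it requires, as the main open questions about the scheme.

We address both questions. Theorem 2.2 characterizes the problems for which optimality with quadratic growth is certified. It exposes one defect of the scheme, which slack variables remove, and it then yields termination for almost all problems. Theorem 3.1 bounds the number of steps.

Our qualitative arguments adapt the pure-state method of Handelman [7] and of Burgdorf, Scheiderer and Schweighofer [3]. That method works in ideals of the polynomial ring and gives no control of degrees. The new point is that it can be carried out inside the cubic polynomials. Our quantitative argument reweights a pseudo-moment functional, in the spirit of [2], under the control of a determinant.

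Section 2 treats finite convergence and Section 3 the number of steps. Section 4 shows that degree two is not enough and deals with several minimizers.

### 1.1. Notation

We write $\mathcal A_+(\mathcal X)$ for the affine functions that are nonnegative on $\mathcal X$, and $E$ for $\{x:Ax=d\}$. The vector of ones is $e$, and $|x|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the spectral norm and $\bullet$ is the trace inner product. For a cone $C$ in a space $U$, $C^*$ is the cone of linear functionals on $U$ that are nonnegative on $C$. We identify linear forms with vectors, and $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

A *Schmüdgen certificate* for $p$ writes $p$ as a sum of squares of polynomials times products of inequality constraints, plus polynomial multiples of the equations. Its degree is unrestricted.

## 2. Finite convergence

Because of the last term in (1), we may regard polynomials as functions on $E$. The cones $K_k$ increase, since $p=x_1p+(1-x_1)p$. The cone $K_1$ contains the constraints, the products of two bound functions and the squares of affine functions. We use two further properties.

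**(R)** If $p=\sum_g gp_g$ is quadratic and all $p_g\in K_k$, then $p\in K_{k+1}$.

**(S)** Every element of $K_k$ is a nonnegative combination of terms, each a product of at most $k+2$ bound functions with either one $f_j$ or the square of an affine function.

Property (S) follows by induction. Indeed, $\mathcal G$ generates $\mathcal A_+(\mathcal X)$ by Farkas' lemma. By convex duality, each element of $K_0$ is a nonnegative quadratic plus a member of $\mathcal A_+(\mathcal X)$.

If $F$ has interior points in $E$, then each $K_k$ is closed. To see this, note that the summands of (1) are nonnegative on $F$, so their integrals over $F$ are bounded by that of their sum, and use induction. In this case termination is equivalent to $\ell_k=q^*$ for some $k$.

The next lemma is our basic tool.

**Lemma 2.1.** *Let $1\le k\le\infty$, let $U$ be a space of quadratics spanned by $K_k\cap U$, and put $V=\sum_g gU$.*

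1. *Every $L\in(K_{k+1}\cap U)^*$ extends to $V$ so that $L(gp)\ge0$ whenever $g\in\mathcal G$, $p\in K_k$ and $gp\in V$.*
2. *If $k=\infty$ and $L$ spans an extreme ray of $(K\cap U)^*$, then there is $y\in\mathcal X$ such that the extension satisfies*
$$L(\alpha p)=\alpha(y)L(p)\qquad(\alpha\text{ affine},\ p\in U).\tag{2}$$
3. *If $k=\infty$, $p\in U$ and $L(p)>0$ for every such extreme $L$, then $p\in K$.*

*Proof.* Let $C=V\cap\sum_g gK_k$. By (R), $C\cap U\subseteq K_{k+1}$. Take an interior point $w$ of $K_k\cap U$ in $U$. The linear map $(p_g)\mapsto\frac1n\sum_g gp_g$ from $U^{2n}$ onto $V$ is open and sends $(w,\dots,w)$ to $w$. So $U$ contains an interior point of $C$. By Krein's extension theorem, $L$ has an extension that is nonnegative on $C$.

For part 2, the functionals $L(g\,\cdot)$ lie in $(K\cap U)^*$ and add up to $nL$. Each is therefore a nonnegative multiple of $L$. Since $\mathcal G$ spans the affine functions, $L(\alpha\,\cdot)=c(\alpha)L$ for a linear functional $c$ with $c(1)=1$ and $c(g)\ge0$. Such a $c$ is evaluation at a point of $\mathcal X$.

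For part 3, the cone $(K\cap U)^*$ is closed and pointed, so it is generated by its extreme rays. Hence $p$ is interior to $K\cap U$. ∎

If $U$ consists of all quadratics, (2) makes $L$ a positive multiple of evaluation at $y$, and $L(f_j)\ge0$ gives $y\in F$. So $K$ contains every quadratic that is positive on $F$, and **$\ell_k\to q^*$ for every problem**.

Now fix $x^*\in F$, and let $\mathcal H$ be the family of constraints in $\mathcal G\cup\{f_1,\dots,f_m\}$ that vanish at $x^*$. For multipliers $\alpha_h\in\mathcal A_+(\mathcal X)$, $h\in\mathcal H$, put

$$
\mathcal L=q-\sum_{h\in\mathcal H}\alpha_hh,\qquad J=\{h:\alpha_h(x^*)>0\},
$$
$$
T=\{v\in\ker A:\nabla h(x^*)^Tv=0\text{ for all }h\in J\}.
$$

We use the following condition.

**(SO)** The gradient $\nabla\mathcal L(x^*)$ vanishes on $\ker A$, and $\nabla^2\mathcal L(x^*)$ is positive definite on $T$.

For constant multipliers with $J=\mathcal H$, this is the classical second-order sufficient condition with strict complementarity. Let $G$ be the smallest face of $\mathcal X$ containing $x^*$, and let

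$$G_J=\{x\in G:f_j(x)\ge0\text{ for all }f_j\in J\}.$$

**Theorem 2.2.** *For $x^*\in F$, the following are equivalent.*

*(a) $q-q(x^*)-\varepsilon|x-x^*|^2\in K$ for some $\varepsilon>0$.*

*(b) There are multipliers satisfying (SO) such that $x^*$ is the unique minimizer of $q$ over $F\cup G_J$.*

*In this case the hierarchy terminates.*

*Proof.* Take $x^*=0$ and $q(0)=0$, so that $E$ is a linear space. The last statement follows from (a), because $|x|^2\in K_0$.

*(a) implies (b).* Expand $q-\varepsilon|x|^2$ as in (S). The terms are nonnegative on $F$, so each vanishes at $0$. Write each as $uw$, where $w$ collects the factors that vanish at $0$ and $u(0)>0$. There are four possibilities.

- If $w$ is a single constraint $h$, add $u(0)$ to $\alpha_h$.
- If $w=gh$ with $g$ a bound function and $h$ a constraint, add $u(0)g$ to $\alpha_h$.
- If $w$ is the square of a linear form, the term is a positive semidefinite form up to $O(|x|^3)$.
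- In all other cases the term is $O(|x|^3)$.

With these multipliers,

$$\mathcal L=\varepsilon|x|^2+\sum_{h\in J}v_hh+(\text{a positive semidefinite form})+O(|x|^3)$$

for some linear forms $v_h$. This gives (SO).

On $G$, every term containing an active bound vanishes. Every other term is a product of inactive bounds with a square or with some $f_j\in J$. Hence $q\ge\varepsilon|x|^2$ on $G_J$, as well as on $F$.

*(b) implies (a).* For $h\in J$, replace $\alpha_h$ by the constant $\lambda_h=\alpha_h(0)$. This does not affect (SO). For $h\notin J$, the multiplier $\alpha_h$ is a nonnegative combination of active bounds. Thus

$$q=\sum_{h\in J}\lambda_hh+\sum_{h\notin J}\alpha_hh+x^THx+(\text{a cubic form}),\tag{3}$$

with $H$ positive definite on $T$. By Finsler's lemma, $H'=H+M\sum_{h\in J}\nabla h(0)\nabla h(0)^T$ is positive definite on $E$ for large $M$. Then

$$q=\sum_{h\in J}\bigl(\lambda_h-M\nabla h(0)^Tx\bigr)h+\sum_{h\notin J}\alpha_hh+x^TH'x+O(|x|^3).$$

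Both sums are nonnegative on $F\cup G_J$ near $0$. By compactness, $q$ grows quadratically on all of $F\cup G_J$. So (b) also holds for $q-\varepsilon|x|^2$ when $\varepsilon>0$ is small. It therefore suffices to prove that (b) implies $q\in K$.

Let $U$ be spanned by $J$ and the quadratic forms. It contains $q$ and is spanned by $K\cap U$. The space $V$ contains all quadratic and cubic forms. Let $L$ and $y$ be as in Lemma 2.1(2). We must show that $L(q)>0$.

Suppose that $y=0$. By (2), $L$ vanishes on cubic forms and on $vh$ for linear $v$ and $h\in J$. So it vanishes on $v\cdot\nabla h(0)^Tx$. The positive semidefinite matrix $S=L(xx^T)$ therefore has its range in $T$. By Lemma 2.1(1), $L(\alpha_hh)\ge0$ for $h\notin J$. Now (3) gives

$$L(q)\ge\sum_{h\in J}\lambda_hL(h)+H\bullet S.$$

The right side is positive unless $S=0$ and all $L(h)=0$, which would mean $L=0$.

Suppose that $y\ne0$, and choose a linear form $u$ with $u(y)=1$. For linear $v$, (2) gives

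$$L(uv)=L(u\cdot uv)=L(v\cdot u^2)=v(y)L(u^2).$$

Each $p\in U$ is a sum $\sum_a\alpha_av_a$ with $\alpha_a$ affine and $v_a$ linear. Hence

$$L(p)=L(up)=\sum_a\alpha_a(y)L(uv_a)=p(y)L(u^2).$$

So $L$ is a positive multiple of evaluation at $y$, on $U$ and hence on $V$. In particular $h(y)\ge0$ for $h\in J$. If $y\in G$, then $y\in G_J$ and $q(y)>0$, as required.

Otherwise $g(y)>0$ for some active bound $g$, and Lemma 2.1(1) gives

$$p(y)\ge0\quad\text{whenever }p\in K\text{ and }gp\in V.\tag{4}$$

Assume first that $J$ contains all active bounds. Then $gf_j\in V$ for every $j$, so $y\in F$ and $q(y)>0$. The implication is thus proved under this extra assumption.

In general, let $s$ be the sum of the active bounds, and put $q_\eta=q-\varepsilon|x|^2+\eta s$ for $\eta>0$. Adding $\eta$ to the multipliers of the active bounds shows that $q_\eta$ satisfies (b) and the extra assumption. So $q_\eta\in K$. Since $g$ and $q_\eta$ vanish at $0$, we have $gq_\eta\in V$, and (4) gives $q_\eta(y)\ge0$. Letting $\eta\to0$ yields $q(y)\ge\varepsilon|y|^2>0$. ∎

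The condition on $G_J$ reflects a real defect. On the face $G$, the hierarchy cannot use a quadratic constraint that is inactive at $x^*$.

**Example 2.3.** Minimize $(x-0.4)^2$ over $[0,1]$ subject to

$$f_1=(x-0.3)(x-0.6)\ge0,\qquad f_2=(x-0.1)(x-0.35)\ge0.$$

The unique minimizer is $x^*=0.6$, and it satisfies the classical conditions. In an expansion (S) of $q-q^*$, no term can contain $f_2$, since such a term is positive at $x^*$. All other terms are nonnegative at $0.25$, where $q<q^*$. So $\ell_k<q^*$ for every $k$. The same argument applies to all small perturbations of the data.

The defect is easy to remove. We say that (QCQP) is in *equality form* if its quadratic constraints come in pairs $\pm f_j$. Its *slack form* replaces each $f_j\ge0$ by $f_j(x)=\theta s_j$ with $s_j\in[0,1]$, where $\theta>\max_j\max_B|f_j|$.

Zamani also suggests updating the affine multipliers $\alpha_j$ in (1). This changes nothing in equality form, where they are in effect unrestricted, nor in Example 2.3, where $\operatorname{conv}F=\mathcal X$.

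**Corollary 2.4.** *For a problem in equality form and $x^*\in F$, the following are equivalent.*

*(a) $q-q(x^*)-\varepsilon|x-x^*|^2\in K$ for some $\varepsilon>0$.*

*(b) $x^*$ is the unique minimizer and satisfies (SO).*

*(c) $q-q(x^*)-\varepsilon|x-x^*|^2$ has a Schmüdgen certificate for some $\varepsilon>0$.*

*Proof.* Adding the same positive constant to the multipliers of $f_j$ and $-f_j$ preserves (SO). We may thus assume that $J$ contains all the equations. Then $G_J\subseteq F$, so (b) implies (a) by Theorem 2.2. By (S), (a) implies (c).

Under (c), uniqueness is clear. The classification of terms in the first half of the proof of Theorem 2.2 applies equally to squares of arbitrary polynomials. A term $\varphi f_j$ contributes the constant multiplier $\varphi(x^*)$. This gives (SO). ∎

**Corollary 2.5.** *If (QCQP) has a unique minimizer and it satisfies (SO), then the hierarchy for the slack form terminates. With all other data fixed, this is the case for almost every $(c_0,b)$ for which $F\neq\emptyset$.*

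*Proof.* Give the equation $f_j-\theta s_j$ the multiplier of $f_j$, and give the bound $s_j\ge0$ that multiplier times $\theta$. The Lagrangian is unchanged. Once all equations are in $J$, dropping the slack coordinates maps the new space $T$ injectively into the old one. So Corollary 2.4 applies.

The second statement follows by a standard argument (compare [17]). Fix a face $\Phi$ of $\mathcal X$ and a set $J$ of quadratic constraints. Let $N$ be the orthogonal complement of the directions of $\Phi$. The equations

$$\nabla q(x)=\sum_{j\in J}\lambda_j\nabla f_j(x)+\nu,\qquad f_j(x)=0\quad(j\in J)$$

define a polynomial map $(x,\lambda,\nu)\mapsto(c_0,b_J)$ from $\operatorname{aff}\Phi\times\mathbb R^J\times N$ to a space of the same dimension. By Sard's theorem, almost all data have the following properties for every $\Phi$ and $J$.

- The $f_j$, $j\in J$, restricted to $\operatorname{aff}\Phi$, have independent gradients at their common zeros.
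- The pair $(c_0,b_J)$ is a regular value of the map.
- It is not the image of a point where some $\lambda_j=0$, or where $\nu$ lies on the relative boundary of the inner normal cone of $\Phi$. These points form a null set.

At a minimizer, the first property gives the necessary conditions of first and second order. The second makes the Hessian nonsingular on the tangent space, and the third gives strict complementarity. So (SO) holds.

Finally, $q^*$ is concave in $c_0$, and twice any minimizer is a supergradient. The minimizer is therefore unique for almost every $c_0$. ∎

A polynomial program on a box becomes a problem in equality form when slacks and monomials are introduced as new variables. This preserves uniqueness and the classical conditions. Cubic identities therefore also suffice for polynomial programs with a unique minimizer satisfying those conditions.

For linear constraints, the margin $\varepsilon$ can be dropped.

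**Theorem 2.6.** *Let $m=0$ and let $x^*$ be the unique minimizer. The following are equivalent.*

*(a) The hierarchy terminates.*

*(b) $q-q^*$ has a Schmüdgen certificate.*

*(c) Condition (SO) holds with "positive semidefinite" in place of "positive definite".*

*Proof.* That (a) implies (b), and (b) implies (c), is shown as in Corollary 2.4, with $\varepsilon=0$.

Assume (c), with $x^*=0$ and $q^*=0$. In (3) there is now no cubic form. Also $x^THx$ differs from a positive semidefinite form by a form vanishing on $T$. Hence

$$q=\sum_{g\in J}(\lambda_g+v_g)g+q_0,$$

with linear forms $v_g$ and $q_0\in K_1$. Let $U$ be spanned by $q_0$ and the products $\alpha g$, with $\alpha$ affine and $g\in J$. It is spanned by $K\cap U$. Take $L$ and $y$ as in Lemma 2.1(2). Evaluating $L(gp)$ by (2) in two ways gives

$$g(y)L(p)=p(y)L(g)\qquad(g\in J,\ p\in U).$$

If some $g(y)>0$, then $L$ is a positive multiple of evaluation at $y\ne0$, so $L(q)>0$.

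Otherwise, either $y=0$, or $q(y)>0$ and hence $L(g)=0$ for all $g\in J$. In both cases $L(q)=\sum_g\lambda_gL(g)+L(q_0)$. By (2), these nonnegative summands cannot all vanish. So $q\in K$. ∎

## 3. The number of steps

In this section the problem is in equality form, and the linear equations are counted among the equations $f=(f_1,\dots,f_m)=0$. Counting them in this way can only shrink the cones $K_k$, $k\geq1$. Let $x^*$ be a minimizer and let $s$ be the sum of the bounds active at $x^*$. Scale the equations so that

$$\sum_j\bigl(|\nabla f_j(x^*)|^2+\|\tfrac12\nabla^2f_j\|^2\bigr)\le1.$$

We measure conditioning by the augmented Lagrangian, following Rockafellar [16]. Suppose that there are $\lambda\in\mathbb R^m$, $\nu\in\mathbb R^n$ and $M\ge\mu>0$ such that $\|\frac12\nabla^2(q+\lambda^Tf)\|\le M$ and

$$
q(x)-q^*+\lambda^Tf(x)+\nu^T(z-x)+M\bigl(|f(x)|^2+|x-z|^2\bigr)\ge\mu\bigl(|x-x^*|^2+s(z)\bigr)\tag{5}
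$$

for all $x\in\mathbb R^n$ and $z\in B$. Put $\kappa=M/\mu$.

Such constants exist whenever $x^*$ is unique and satisfies (SO) with constant multipliers that are positive on all active bounds. Indeed, near $(x^*,x^*)$ the linear terms in the active coordinates of $z$ dominate any fixed multiple of their squares, and Finsler's lemma gives (5) there for large $M$ and small $\mu$. If (5) failed along a sequence with $M\to\infty$ and $\mu\to0$, the violating pairs would be bounded. A limit point would have $x=z\in F$ and $q(x)\le q^*$, so it would be $(x^*,x^*)$, a contradiction.

**Theorem 3.1.** *There is an absolute constant $C$ such that (5) implies $q-q^*\in K_k$ for all $k\ge Cn^2\kappa\log(2n\kappa)$.*

*Proof.* Take $x^*=0$ and $q^*=0$. Reflect coordinates so that the active bounds are $x_i\ge0$, $i\in I$. Write $f_j=a_j^Tx+x^TN_jx$ and $W=|x|^2+s(x)$.

Equality holds in (5) at $x=z=0$. Varying $x$ there shows that $q+\lambda^Tf$ has gradient $\nu$ at $0$. Varying $z$ shows that $\nu_i\ge\mu$ on $I$ and $\nu_i=0$ elsewhere. Hence

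$$p:=q+\lambda^Tf-\mu W=\bar\nu^Tx+x^THx,$$

where $\bar\nu\ge0$ is supported on $I$ and $\|H\|\le2M$. Inequality (5) becomes

$$x^THx+\bar\nu^Tz+M\bigl(|f(x)|^2+|x-z|^2\bigr)\ge0.\tag{6}$$

Taking $z_i=0$ on $I$ and $z_i=x_i$ elsewhere, and scaling $x$ to $0$, we get

$$x^THx+M\Bigl(\sum_j(a_j^Tx)^2+\sum_{i\in I}x_i^2\Bigr)\ge0\qquad(x\in\mathbb R^n).\tag{7}$$

Let $U$ be spanned by the $f_j$, the $x_i$ with $i\in I$, and the quadratic forms. Put $\tilde q=q-\frac\mu2W$. Every nonzero $L\in(K_1\cap U)^*$ satisfies $L(f_j)=0$, $S:=L(xx^T)\succeq0$, $L(W)>0$ and

$$L(\tilde q)=L(p)+\tfrac\mu2L(W)\ge-2M\operatorname{tr}S.\tag{8}$$

Set $\eta^2=c/(n\kappa)$ and $\epsilon=\eta^4/n^2$, where $c\le1$ is a small absolute constant chosen at the end. Suppose that $q\notin K_k$. Then some nonzero $L\in(K_k\cap U)^*$ has $L(q)\le0$.

*Step 1. A functional that reweighting hardly changes.* Define

$$\Gamma(L)=\det\bigl(S+\epsilon(\operatorname{tr}S)\,\mathrm{Id}\bigr)^{1/n},\qquad\text{so that}\quad\epsilon\operatorname{tr}S\le\Gamma(L)\le2\operatorname{tr}S.$$

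When $L(\tilde q)<0$, (8) shows that $\Gamma(L)>0$ and that the ratio $-L(\tilde q)/\Gamma(L)$ is at most $2M/\epsilon$. For the initial functional this ratio is at least $\mu/4$.

Let $L\in(K_{t+1}\cap U)^*$ with $t\ge1$ and $L(\tilde q)<0$. Extend it by Lemma 2.1(1), and put $L_g=L(g\,\cdot)\in(K_t\cap U)^*$. We have $L=L_g+L_{1-g}$. Suppose that some $g$ violates

$$\Gamma(L_g)+\Gamma(L_{1-g})\ge(1-\eta^2/n)\,\Gamma(L).\tag{9}$$

Then one of $L_g$ and $L_{1-g}$ is negative at $\tilde q$ and has a ratio larger by a factor of at least $\exp(\eta^2/n)$. Replace $L$ by it.

This can happen at most $(n/\eta^2)\log(8\kappa/\epsilon)$ times, which is less than $k-1$ if $C$ is large. We therefore reach an extended functional $L$ with $L(\tilde q)<0$ that satisfies (9) for every $g$. It is nonnegative on each $gK_1\cap V$. Normalize it by $\operatorname{tr}S=1$, so that $L(W)\ge1$.

*Step 2. Its third moments nearly factor.* Put $\hat S=S+\epsilon\,\mathrm{Id}$, so that $\operatorname{tr}\hat S\le2$. For linear forms write $\langle v,w\rangle=v^T\hat Sw$ and $\|v\|^2=\langle v,v\rangle$. Note that $\sqrt\epsilon\,|v|\le\|v\|$. The bilinear form

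$$T_g(v,w)=L\bigl(g\cdot(vw+\epsilon\,(v^Tw)\,|x|^2)\bigr)$$

is positive semidefinite, and $T_g+T_{1-g}=\langle\cdot,\cdot\rangle$. Let $\gamma_1\ge\dots\ge\gamma_n$ be its eigenvalues relative to $\langle\cdot,\cdot\rangle$.

Their geometric mean is $\Gamma(L_g)/\Gamma(L)$, and the arithmetic means for $g$ and $1-g$ add up to one. By (9), the arithmetic mean exceeds the geometric mean by at most $\eta^2/n$. This excess is at least $(\sqrt{\gamma_1}-\sqrt{\gamma_n})^2/n$, as one sees by replacing $\gamma_1$ and $\gamma_n$ with $\sqrt{\gamma_1\gamma_n}$. Hence $\sqrt{\gamma_1}-\sqrt{\gamma_n}\le\eta$.

Let $y^\circ=L(x|x|^2)\in B$. Taking traces shows that $g(y^\circ)\in[\gamma_n,\gamma_1]$. Moreover,

$$T_g(v,w)-g(y^\circ)\langle v,w\rangle=L\bigl((g-g(y^\circ))vw\bigr),$$

so the right side is at most $\eta\bigl(2\sqrt{g(y^\circ)}+\eta\bigr)\|v\|\|w\|$ in absolute value. Define

$$\rho=\max\Bigl\{\eta,\ \max_{i\notin I}|y_i^\circ|,\ \max_{i\in I}\sqrt{y_i^\circ}\Bigr\}\le1,\qquad \chi_i=\begin{cases}\rho,&i\in I,\\1,&i\notin I.\end{cases}$$

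Then $|y_i^\circ|\le\rho\chi_i$ and

$$|L((x_i-y_i^\circ)vw)|\le3\eta\chi_i\|v\|\|w\|.\tag{10}$$

Call $y\in B$ *close* if $|y_i-y_i^\circ|\le3\eta\chi_i$ for all $i$. For such $y$,

$$|L((x_i-y_i)vw)|\le6\eta\chi_i\|v\|\|w\|.\tag{11}$$

*Step 3. Reduction to a rank-one approximation.* In Step 4 we find a close point $y$, a point $z\in B$ and $\tau\ge0$ such that $R=\hat S-\tau yy^T\succeq0$, $\tau z_i\le L(x_i)$ for $i\in I$, and

$$|y|^2\operatorname{tr}R+\sum_{i\in I}R_{ii}+\tau|y-z|^2\lesssim n\eta^2L(W).\tag{12}$$

We first show that this finishes the proof. Write $R(v)=v^TRv$.

The linear form $v_j=a_j+N_jy$ satisfies $v_j(x)=f_j(x)-(x-y)^TN_jx$ and $v_j(y)=f_j(y)$. Since $\pm f_j\in K_1$, we have $L(v_jf_j)=0$. Apply (11) to $L(v_j^2)$ and divide by $\|v_j\|$. With $e_i$ the unit vectors,

$$\|v_j\|\le6\eta\sum_i\|N_je_i\|+\sqrt\epsilon\,|v_j|\lesssim\eta\sqrt n\,\bigl(|a_j|+\|N_j\|\bigr).$$

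Thus $\sum_j\|v_j\|^2\lesssim n\eta^2$. Now $\|v_j\|^2=\tau f_j(y)^2+R(v_j)$ and $R(N_jy)\le\|N_j\|^2|y|^2\operatorname{tr}R$. Together with (12), this gives

$$\tau|f(y)|^2+\sum_jR(a_j)\lesssim n\eta^2L(W).$$

Using (6) at $(y,z)$ and (7) against $R$, we obtain

$$
\begin{aligned}
L(p)&\ge\tau(\bar\nu^Tz+y^THy)+H\bullet R-2Mn\epsilon\\
&\ge-M\Bigl(\tau|f(y)|^2+\tau|y-z|^2+\sum_jR(a_j)+\sum_{i\in I}R_{ii}+2n\epsilon\Bigr)\\
&\ge-C'Mn\eta^2L(W)=-C'c\,\mu L(W),
\end{aligned}
$$

with $C'$ absolute. For $c\le1/(2C')$, (8) gives $L(\tilde q)\ge0$, a contradiction.

*Step 4. Proof of (12).* Let $C_0\ge24$ be an absolute constant, fixed at the end of Case 2. The implicit constants in Case 2 do not depend on it.

*Case 1: $\rho\le C_0\eta$.* Take $y=z=y^\circ$ and $\tau=0$. Then $|y|^2\operatorname{tr}R\le2n\rho^2$. For $i\in I$, (10) gives $L(x_i^3)\le4\rho^2\|x_i\|^2$. Expanding $L(x_i(4\rho^2-x_i)^2)\ge0$ now yields

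$$R_{ii}=\|x_i\|^2\le4\rho^2L(x_i)+2\epsilon,$$

and (12) follows.

*Case 2: $\rho>C_0\eta$.* Put $\delta=\eta/\rho\le1/24$. Choose $l$ with $|y_l^\circ|=\rho\chi_l$, and set

$$y=L\bigl(x\,(x_l^2+\epsilon|x|^2)\bigr)/\|x_l\|^2 .$$

For every $g$, the value $g(y)$ is a Rayleigh quotient of $T_g$. So $y\in B$ and $y$ is close. In particular $|y_i|\le2\rho\chi_i$ and $|y_l|\ge\rho\chi_l/2$. The linear form $u=x_l/y_l$ satisfies $u(y)=1$, $|u|\le2/\rho^2$ and, by (11),

$$|L((u-1)vw)|\le12\delta\|v\|\|w\|.\tag{13}$$

Consider the linear forms

$$r_i=x_i-y_iu=(x_i-y_i)u-(u-1)x_i,$$

for which $|r_i|\le5/\rho$. Applying (11) and (13) to $L(r_i^2)$ gives

$$\|r_i\|\le6\eta\chi_i\|u\|+12\delta\|x_i\|+5\eta\delta/n.$$

Since $\|x_i\|\le\|r_i\|+2\rho\chi_i\|u\|$, it follows that $\|r_i\|\le60\eta\chi_i\|u\|+10\eta\delta/n$. Some $i$ has $\|x_i\|\ge n^{-1/2}$, and for this $i$ the last two inequalities force $\rho\|u\|\ge1/(10\sqrt n)$. Consequently

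$$\|r_i\|\lesssim\eta\chi_i\|u\|\quad\text{for all }i.\tag{14}$$

Let $w$ be a linear form with $\langle w,u\rangle=0$. By the definition of $y$,

$$w(y)\|u\|^2=L(wu)+L((u-1)uw)+\epsilon|u|^2w(y^\circ),\qquad L(wu)=-\epsilon\,w^Tu.$$

The two terms containing $\epsilon$ have total size at most

$$\sqrt\epsilon\,\bigl(|u|+|u|^2|y^\circ|\bigr)\|w\|\le\frac{6\delta^2}{\rho\sqrt n}\|w\|\le60\delta^2\|u\|\|w\|.$$

With (13), this gives $|w(y)|\,\|u\|\lesssim\delta\|w\|$.

Now let $\tau=\min\{\|w\|^2:w(y)=1\}$, so that $R\succeq0$. Decompose $w$ along $u$ and its orthogonal complement, and use the Cauchy–Schwarz inequality. We get

$$0\le R(u)=\|u\|^2-\tau\lesssim\delta^2\tau.$$

Since $x_i=r_i+y_iu$, (14) gives $R_{ii}\lesssim\eta^2\chi_i^2\tau$. Also $\tau|y|^2\le\operatorname{tr}\hat S\le2$. Hence

$$|y|^2\operatorname{tr}R\lesssim n\eta^2,\qquad\sum_{i\in I}R_{ii}\lesssim n\eta^2\rho^2\tau.\tag{15}$$

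For $i\in I$ we have $L(x_i(1-u)^2)\ge0$ and $L(x_iu^2)\le y_i\|u\|^2$. Therefore

$$L(x_i)\ge2L(x_iu)-y_i\|u\|^2\ge\tau y_i+2e_i^TRu-y_iR(u)-2\epsilon|u|.$$

Each of the last three terms is $O(\eta^2\tau)$. For the last one, use $\rho^{-2}\le100n\|u\|^2$. So $L(x_i)\ge\tau(y_i-C_1\eta^2)$ with $C_1$ absolute.

Put $z_i=\max\{0,y_i-C_1\eta^2\}$ on $I$ and $z_i=y_i$ elsewhere. Then $z\in B$, $\tau z_i\le L(x_i)$ on $I$, and $\tau|y-z|^2\lesssim n\eta^2\rho^2\tau$.

In view of (15), it remains to show that $\rho^2\tau\lesssim L(W)$. If $l\notin I$, then $\rho^2\tau\le4\tau y_l^2\le8$. If $l\in I$, then $y_l\ge\rho^2/2$, and choosing $C_0^2\ge4C_1$ gives $L(x_l)\ge\tau\rho^2/4$. ∎

By (S), the theorem also gives a Schmüdgen certificate of degree $O(n^2\kappa\log(2n\kappa))$ in which only affine functions are squared.

We next show that the dependence on $\kappa$ cannot be sublinear. The obstruction is a quantitative form of one that Laurent and Vargas [12] used for Parrilo's hierarchy.

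**Proposition 3.2.** *There are $c>0$ and box-constrained problems in five variables that satisfy (5) with arbitrarily large $\kappa$, and for which $\ell_k=q^*$ implies $k+2\ge c\kappa$.*

*Proof.* The Horn matrix is copositive but is not the sum of a positive semidefinite and a nonnegative matrix [6]. Adding a small multiple of the identity gives a strictly copositive matrix $P$ with $P\bullet Y<0$ for some positive semidefinite $Y$ with nonnegative entries.

Let $q=x^TPx+\mu e^Tx$, so that $q^*=0$. By strict copositivity and homogeneity, there are $M\geq\|P\|$ and $\mu_0>0$ with $x^TPx+M|x-z|^2\ge\mu_0|x|^2$ for all $x$ and all $z\ge0$. So (5) holds with $\nu=\mu e$ and $\kappa=M/\mu$ for all small $\mu>0$.

Define

$$\Lambda(p)=a\,p(0)+b\,e^T\nabla p(0)+\tfrac12Y\bullet\nabla^2p(0)+t\int_Bp .$$

Choose $t>0$ so small that $\Lambda(x^TPx)<0$. For a monomial $x^\beta$, consider the quadratic form $\alpha\mapsto\Lambda(x^\beta\alpha^2)$ on affine functions. It is positive definite for $|\beta|=2$. It becomes so for $|\beta|=1$ when $b>0$ is large, and then for $\beta=0$ when $a$ is large.

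These finitely many forms stay positive definite if $x^\beta$ is multiplied by any $\varphi$ close enough to $1$ in $C^2(B)$. For $|\beta|\ge3$ only the integral contributes. So $\Lambda(x^\beta\varphi\alpha^2)\ge0$ for all $\beta$, all affine $\alpha$ and all such $\varphi$.

Suppose that $\ell_k=0$, so that $q\in K_k$. Substitute $hx$ for $x$ in (S), where $h=c'/(k+2)$. For a small constant $c'$, every product of at most $k+2$ factors $1-hx_i$ is an admissible $\varphi$. Hence

$$0\le h^2\Lambda(x^TPx)+\mu h\,\Lambda(e^Tx).$$

So $h=O(\mu)$, as claimed. ∎

We do not know whether the logarithm or the factor $n^2$ in Theorem 3.1 is necessary.

## 4. Bounds of other degrees

One can also iterate quadratic bounds. Let $P_0=\mathcal A_+(\mathcal X)$. Let $P_{k+1}$ be the convex cone generated by the nonnegative quadratics, the $f_j$, and the products of two affine members of $P_k$. This is the dual form of the successive semidefinite relaxation in [9].

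**Proposition 4.1.** *There is an open set of problems with $n=2$ and $m=1$ on which the cubic hierarchy terminates, while $q-q^*$ lies in no $P_k$. The same holds for their slack forms.*

*Proof.* Minimize $x_1+x_2$ over $B$ subject to $f=4x_1x_2-1\ge0$. The cubic bound is already exact, because

$$x_1+x_2-1=x_1(2x_2-1)^2+(1-x_2)f.$$

Every nearby problem has a unique minimizer $x^*$, interior to $B$, that satisfies the classical conditions with a multiplier $\lambda>0$. Both $\nabla^2f$ and $\nabla^2(q-\lambda f)$ are indefinite. The cubic hierarchy terminates by Theorem 2.2 and Corollary 2.5.

We claim that no nonzero affine member of $P_k$ vanishes at $x^*$. This is clear for $k=0$. If it holds for $k$, then every member of $P_{k+1}$ that vanishes at $x^*$ has the form $\lambda'f+\sigma$, with $\sigma$ a nonnegative quadratic vanishing at $x^*$. If that member is affine, the indefiniteness of $\nabla^2f$ forces $\lambda'=0$ and $\sigma=0$. This proves the claim.

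Similarly, $q-q^*=\lambda'f+\sigma$ would force $\lambda'=\lambda$, contradicting the indefiniteness of $\nabla^2(q-\lambda f)$. For the slack form, apply the same argument to restrictions to the plane where the slack is zero. ∎

Finally, we drop uniqueness. Consider a problem in equality form, with the linear equations among the $f_j$. Call a minimizer *nondegenerate* if it satisfies (SO) with constant multipliers.

For $D\ge2$, let $K_0^D$ consist of the sums $\sigma_0+\sum_g\sigma_gg+\sum_j\varphi_jf_j$, where the $\sigma$'s are sums of squares and every term has degree at most $D$. Let $K^D_{k+1}$ consist of the polynomials $\sum_ggp_g$ of degree at most $D$ with $p_g\in K_k^D$. Put $K^D=\bigcup_kK^D_k$. Lemma 2.1 holds for these cones, with polynomials of degree at most $D$ in place of quadratics and with the same proof.

We need a theorem of Conca and Herzog [4, Theorem 2.5]. It states that $\operatorname{reg}(\mathfrak a\mathfrak b)\le\operatorname{reg}\mathfrak a+\operatorname{reg}\mathfrak b$ for homogeneous ideals of a polynomial ring whose quotient by $\mathfrak a$ has dimension at most one.

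Let $\mathfrak a,\mathfrak b\subset\mathbb R[x]$ be ideals whose quotients are spanned by the polynomials of degree less than $a$ and less than $b$, respectively. Their homogenizations have regularity at most $a$ and $b$, and so are generated in at most those degrees. By the theorem, the product of the homogenizations agrees in degree $a+b$ with its saturation, which is the homogenization of $\mathfrak a\mathfrak b$. Thus, with subscripts bounding degrees,

$$(\mathfrak a\mathfrak b)_{\le a+b}=\operatorname{span}\bigl(\mathfrak a_{\le a}\cdot\mathfrak b_{\le b}\bigr).\tag{16}$$

**Theorem 4.2.**

*(a) Suppose that the set $Z$ of minimizers consists of $r$ nondegenerate points, and that polynomials of degree less than $a$ interpolate every function on $Z$. Then $q-q^*\in K^{2a}$. One can always take $a=r$.*

*(b) For every $r\ge2D+3$, there is a linearly constrained problem with $r$ minimizers, all nondegenerate, such that $q-q^*\notin K^D$. For $r=7$, this problem also has $\ell_k<q^*$ for all $k$.*

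*Proof.* (a) Let $\mathfrak m_y$ be the maximal ideal of a point $y$, and let $\mathfrak b=\bigcap_{z\in Z}\mathfrak m_z$. Choose polynomials $e_z$ of degree less than $a$, with sum $1$, such that $e_z$ is $1$ at $z$ and $0$ on the rest of $Z$.

Let $J_z$ consist of the equations and the bounds with a positive multiplier at $z$. Put

$$\mathfrak a_z=\mathfrak m_z^2+(J_z),\qquad\mathfrak a=\bigcap_z\mathfrak a_z,\qquad U=\mathfrak a_{\le2a}.$$

Then $q-q^*\in U$. Every element of $U$ is a combination of the polynomials $e_z^2h$, $h\in J_z$, and an element of $(\mathfrak b^2)_{\le2a}$. By (16), the latter space is spanned by squares. So $K^{2a}\cap U$ spans $U$.

Take $L$ and $y$ as in Lemma 2.1(2). The products of the $e_z^2$ with affine functions span $\mathbb R[x]/\mathfrak a$ and have degree less than $2a$. So (2) and (16) show that $L$ vanishes on $U\cap\mathfrak m_y\mathfrak a$.

If $y\notin Z$, then $\mathfrak m_y\mathfrak a=\mathfrak m_y\cap\mathfrak a$, so $L$ is a multiple of evaluation at $y$. Choose $z$ with $e_z(y)\ne0$. Testing $L$ on $e_z^2|x-z|^2$ shows that the multiple is positive. Testing it on $\pm e_z^2f_j$ shows that $y\in F$. Hence $L(q-q^*)>0$.

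If $y=z\in Z$, then $L$ vanishes on $U\cap\mathfrak m_z\mathfrak a_z$, because the ideals $\mathfrak a_{z'}$ are pairwise comaximal. Put $\phi=(x-z)e_z$. Modulo $\mathfrak m_z\mathfrak a_z$, the space $U$ is spanned by the $e_z^2h$ and the entries of $\phi\phi^T$. By Finsler's lemma,

$$q-q^*\equiv\sum_{h\in J_z}\lambda_he_z^2h+\phi^TH'\phi$$

with $H'\succ0$ and with $\lambda_h>0$ for the bounds. Since $L(e_z^2f_j)=0$, $L(\phi\phi^T)\succeq0$ and $L\ne0$, we again get $L(q-q^*)>0$.

(b) Minimize $q=1-|w|^2$ over a regular $r$-gon inscribed in the unit circle. Take as variables $x_i$ one third of the distances from $w$ to the sides, so that $E$ is a plane. The minimizers are the $r$ vertices. They are nondegenerate, and $q^*=0$. Each bound function vanishes at no more than two of them.

We work on $E$. A polynomial of degree at most $D$ that vanishes at $r-2>2D$ vertices is divisible by $q$, by Bézout's theorem. We claim that if it lies in $K_k^D$, then it is divisible by $q^2$.

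Such a polynomial vanishes at all the vertices, and hence so does each term of its representation. If $k=0$, every polynomial that is squared vanishes at $r-2$ vertices and is divisible by $q$. If $k>0$, every $p_g$ vanishes at $r-2$ vertices and induction applies. This proves the claim, and so $q\notin K^D$.

For $r=7$, we show in the same way that no nonzero element of $K_k$ vanishes at five vertices. Such an element is a positive multiple of $q$. It is not convex, so $k>0$. In (1), the polynomials $\beta_g$ vanish by induction, and $\sigma$ vanishes because $q$ changes sign. Also $\psi=0$, because a monomial of degree at most three vanishes at no more than six vertices. This is a contradiction. Since $K_k$ is closed, $\ell_k<q^*$. ∎

Thus the worst-case degree needed for problems with $r$ nondegenerate minimizers is $\Theta(r)$. It does not depend on the dimension or the conditioning, which affect only the number of steps.
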